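\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\renewcommand{\tilde}{\widetilde}

\title{Minimax Nonparametric Smoothness Estimation\\ at Every Memory Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sobolev inner products, norms and distances of probability densities can be
estimated at the minimax rate by truncating a Fourier series, as shown by Singh,
Du and P\'oczos. Their estimator stores polynomially many coefficients, and it
loses accuracy when it must store fewer. We determine, up to logarithmic
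factors, the smallest mean squared error attainable with a given memory and a
given number of passes over the data, for every order, smoothness and dimension.
The answer also depends on how often the stream switches between the two
samples. Our estimator attains it in nearly linear time per pass and does not
need bounded densities. For alternating samples in dimension $D$, one pass and
polylogarithmic memory give the parametric rate for quantities of order $s$
exactly when the smoothness is at least $2s+D/2$.
\end{abstract}

\section{Introduction}

Sobolev quantities of densities measure smoothness, and they include the $L^2$
quantities used in two-sample testing and in learning on distributions. Singh, Du
and P\'oczos \cite{SDP} estimate the order-$s$ inner product of two densities of
smoothness $t>s$ on a $D$-dimensional torus from the empirical Fourier
coefficients up to a frequency $Z$. With $n$ points from each density, their main
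result bounds the mean squared error (MSE) by a constant times
\begin{equation}\label{eq:old}
Z^{4(s-t)}+\frac{Z^{4s+D}}{n^2}+\frac1n .
\end{equation}
The best $Z$ gives $\epsilon_n:=n^{-1}+n^{-8(t-s)/(4t+D)}$, which is the minimax
rate.

The purpose of \cite{SDP} was to make such estimation computationally cheap.
Their estimator stores about $Z^D$ numbers and takes time $nZ^D$. With room for
only $M$ numbers, \eqref{eq:old} therefore gives
\begin{equation}\label{eq:oldM}
\epsilon_n+M^{-4(t-s)/D}.
\end{equation}

The {\bf main result of this paper} replaces \eqref{eq:oldM} by the optimal rate.
Suppose the data arrive in $r$ rounds, each containing $n/r$ points of the first
sample followed by $n/r$ points of the second. Define
\begin{equation}\label{eq:phi}
\phi_{n,r}(M):=\epsilon_n
+\min\Big\{(nM)^{-\frac{4(t-s)}{4t+D}},\ (n^2M)^{-\frac{2(t-s)}{2t+D}}\Big\}
+(rM)^{-1-\frac{4(t-s)}{D}} .
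\end{equation}
Theorem \ref{thm:main} shows that the minimax MSE with $m$ bits and $k$ passes is
$\phi_{n,r}(km)$, up to logarithmic factors in the argument. In detail:
\begin{enumerate}
\item We construct an estimator whose memory is chosen separately from its
frequency cutoff (Section \ref{sec:est}). Each pass takes time $n\log^{O(1)}n$.
\item We prove a finite sample bound that contains \eqref{eq:old} as the case of
ample memory, and a matching lower bound for all estimators
(Section \ref{sec:bounds}).
\item We prove asymptotic normality, with a variance that does not depend on the
memory. For $r=n$ and $t\ge 2s+D/2$, polylogarithmic memory suffices
(Section \ref{sec:clt}).
\item We find how much memory the rate $\epsilon_n$ requires
(Section \ref{sec:trade}).
\end{enumerate}

Whenever \eqref{eq:oldM} exceeds $\epsilon_n$ by a power of $n$ and $M$ is a
positive power of $n$, the rate \eqref{eq:phi} is smaller than \eqref{eq:oldM} by
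a power of $n$, for every $r$. For example, let $D=1$, $s=0$ and $t=1/2$. To reach
MSE $O(1/n)$, the bound \eqref{eq:old} needs $n^{1/2}$ coefficients. We need about
$n^{1/3}$ bits if one sample precedes the other, which is optimal, and
polylogarithmically many bits if the samples alternate.

\section{Problem setup and notation}

We work on the torus $[0,1)^D$, with $\psi_z(x)=e^{2\pi i\langle z,x\rangle}$ and
$\tilde f(z)=\int f\overline{\psi_z}$ for $z\in\Z^D$. For real $s\ge0$
let\footnote{Here $|z|$ is the Euclidean norm, as in \cite{SSP}. For $D>1$ the
weight is written as a product over coordinates in \cite{SDP}, but the rates
stated there are those of the Euclidean weight. Our $t$ is their $s'$. For
densities, $\int pq=1+\langle p,q\rangle_{H^0}$.}
\[
\langle p,q\rangle_{H^s}=\sum_{z\ne0}|z|^{2s}\tilde p(z)\overline{\tilde q(z)},
\qquad \|p\|_{H^s}^2=\langle p,p\rangle_{H^s}.
\]
Fix $t>s$ and $L>0$, and let $\mathcal P$ be the set of probability densities with
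$\|p\|_{H^t}\le L$. These satisfy $\|p\|_2^2\le1+L^2$, but they can be unbounded
when $t\le D/2$. We observe independent samples $X_1,\dots,X_n\sim p$ and
$Y_1,\dots,Y_n\sim q$, where $p,q\in\mathcal P$. Positive constants $c,C,n_0$
depend only on $(s,t,D,L)$, and $n\ge n_0$ throughout.

\subsection{Streams and memory}

Let $r$ divide $n$. In each of $r$ rounds, the stream presents the next $n/r$ of
the $X_i$ and then the next $n/r$ of the $Y_i$. An \emph{$(m,k)$-estimator} reads
this same stream $k$ times, one point at a time, and between points retains only a
state in $\{0,1\}^m$. The law of the next state may depend arbitrarily on the
current state, the point, its position and the pass number. The output is a
function of the final state. In particular, random seeds count towards memory if
they are reused. Put
\[
R(n,r,m,k)=\inf_{(m,k)\text{-estimators }\hat S}\ \sup_{p,q\in\mathcal P}
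\E\big(\hat S-\langle p,q\rangle_{H^s}\big)^2 .
\]
In running times, arithmetic operations and elementary functions have unit cost.

An estimator of the inner product also estimates $\|p\|_{H^s}^2$: use the odd and
even indexed $X_i$ as two alternating samples. Running three estimators side by
side then gives
$\|p-q\|_{H^s}^2=\|p\|_{H^s}^2-2\langle p,q\rangle_{H^s}+\|q\|_{H^s}^2$.

\section{Related work}

Without computational constraints, the rate $\epsilon_n$ goes back to Bickel and
Ritov \cite{BR}; see also \cite{DN,Laurent}. Singh, Sriperumbudur and P\'oczos
\cite{SSP} extend \eqref{eq:old} to general Fourier weights and give lower bounds,
and Durastanti \cite{Dur} studies adaptation on the sphere. The nonuniform fast
Fourier transform \cite{DR,GL} evaluates the estimator of \cite{SDP} in time nearly
linear in $n+Z^D$, but it does not reduce the memory. Averaging a statistic over
small blocks, as in \cite{ZGB}, is a familiar way to save memory when the samples
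alternate. We know of no earlier minimax theory for Sobolev quantities under a
memory constraint.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Problem & Constraint & References\\
\midrule
Sobolev and Fourier functionals & none & \cite{BR,DN,Laurent,SSP,Dur}\\
Sobolev functionals & time and memory (upper bound) & \cite{SDP}\\
Discrete collision probability & memory & \cite{CMVW}\\
Discrete uniformity or closeness testing & memory & \cite{DGKR,CY,LL}\\
Nonparametric signal detection & communication & \cite{SVZ}\\
Integrated squared density & local privacy & \cite{BRS}\\
\bottomrule
\end{tabular}
\caption{Related problems and the resources that they restrict.}
\end{table}

The closest results on memory concern tests on a finite alphabet, by Diakonikolas,
Gouleakis, Kane and Rao \cite{DGKR}, Canonne and Yang \cite{CY}, and Li and Lyu
\cite{LL}. Section \ref{sec:test} compares them with ours. For $s=0$ and $D=1$, the
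exponent we obtain with $r=n$ and polylogarithmic memory also occurs under
interactive local privacy \cite{BRS}.

Several of our tools are borrowed. The random sketches are those of
\cite{AMS,CCF}. Sampling coordinates in proportion to their squared size is a known
way to estimate inner products \cite{DFM}. The lower bound uses the hybrid argument
of Dinur \cite{Dinur}, which Li and Lyu \cite{LL} adapted to hidden sign vectors.
It also uses symmetric strong data processing inequalities, introduced in
\cite{LCV} and applied to correlation estimation and the Gap-Hamming problem in
\cite{HLPS}. We prove the versions that we need.

\section{Motivation and construction of the estimator}\label{sec:est}

Truncation discards all frequencies that do not fit in memory. We keep them and
estimate their contribution without bias from a compressed summary.

The parameters are a cutoff $Z=2^J\le n^{2/D}$ with $J\ge0$ an integer, a number of
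passes $k$, and a width $w$ that is a power of $2^D$. Set
\[
W=kw,\qquad \Lambda=1+2\log_2n\ \ge J+1,\qquad M=W/\Lambda^4,
\]
and assume $\Lambda^4\le W\le n^2$. The construction does not use $t$ or $L$.

\paragraph{Frequency bands.}
Let $\tau(u)=e^{-1/u}/(e^{-1/u}+e^{-1/(1-u)})$ on $(0,1)$, with $\tau=0$ to the
left and $\tau=1$ to the right of this interval. Put
$\chi(\xi)=\cos\big(\frac\pi2\tau(|\log_2|\xi||)\big)$ and $\chi(0)=0$. Then $\chi$
vanishes unless $1/2<|\xi|<2$. Since $\tau(u)+\tau(1-u)=1$, the sum
$\sum_{j=0}^J\chi(z/2^j)^2$ lies in $[0,1]$ and equals $1$ for $1\le|z|\le Z$.
Define
\[
a_j(z)=|z|^{2s}\chi(z/2^j)^2,\quad K_j=\sum_za_j(z)\psi_z,\quad
K=\sum_{j=0}^JK_j,\quad S_j=\E K_j(X_1-Y_1).
\]
Thus $S_j=\sum_za_j(z)\tilde p(z)\overline{\tilde q(z)}$. We estimate
$\sum_{j\le J}S_j$.

Let $\Gamma_j$ be the grid of mesh $2^{-j-2}$ on the torus, which has
$d_j=2^{(j+2)D}$ points. Let $F_j=\sum_z\sqrt{a_j(z)}\,\psi_z$, a real function, and
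$\Phi_j(x)=\big(d_j^{-1/2}F_j(x-g)\big)_{g\in\Gamma_j}$. If $a_j(z)a_j(z')\ne0$,
then $z+z'\equiv0\pmod{2^{j+2}}$ forces $z'=-z$. Summing over the grid gives
\begin{equation}\label{eq:feature}
\langle\Phi_j(x),\Phi_j(y)\rangle=K_j(x-y).
\end{equation}
Only polylogarithmically many entries of $\Phi_j(x)$ are non-negligible, which
makes updates fast.

\subsection{The dense case, $Z^D\le n$}

For $B\le r$, \emph{cutting the stream into $B$ batches} means taking $B$ disjoint
stretches of $\lfloor r/B\rfloor$ consecutive rounds. Each batch contains
$b\in[n/(2B),n/B]$ points of each sample. Put
\[
\kappa=4s+2D,\qquad \beta=\max\{n,Z^\kappa\},\qquad
B_j=\min\{r,\lceil\beta2^{-j\kappa}\rceil\}.
\]
Low bands can be large, so their compression error has to be averaged over many
batches. High bands are small and noisy, so they need long batches. The numbers
$B_j$ balance these two needs. The estimator is $\hat S=\sum_{j\le J}\hat S_j$,
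with $\hat S_j$ defined in one of two ways.

\paragraph{Tiling, if $d_j\le B_jW$.}
Divide the $d_j$ lattice points of $[-2^{j+1},2^{j+1})^D$ into cubes of
$\min\{w,d_j\}$ points. Collect the cubes into $G_j=\lceil d_j/W\rceil\le B_j$ sets
$T_1,\dots,T_{G_j}$, each a union of at most $k$ cubes. Cut the stream into $G_j$
batches, let $\hat p_l,\hat q_l$ be the empirical Fourier coefficients of batch
$l$, and set
\[
\hat S_j=\operatorname{Re}\sum_{l=1}^{G_j}\sum_{z\in T_l}
a_j(z)\hat p_l(z)\overline{\hat q_l(z)} .
\]
Each pass handles at most one cube per batch.

\paragraph{Sketching, if $d_j>B_jW$.}
Cut the stream into $B_j$ batches. In a given batch, let $u$ and $v$ be the
averages of the $\Phi_j(X_i)$ and of the $\Phi_j(Y_i)$. For every batch and every
pass, independently draw a pairwise independent uniform map
$h:\Gamma_j\to\{1,\dots,w\}$ and four-wise independent uniform signs
$(\sigma_g)_{g\in\Gamma_j}$. Define
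$(\mathsf Su)_l=\sum_{g:h(g)=l}\sigma_gu_g$. Let $\hat S_j$ be the average of
$\langle\mathsf Su,\mathsf Sv\rangle$ over all batches and passes.

\subsection{The sparse case, $Z^D>n$}

Here we summarize $p$ by about $W$ weighted points. A uniform subsample would miss
narrow peaks of an unbounded density, so we also keep points that collide with
other points.

Let $n_1=\lfloor n/3\rfloor$, and let $I_1,I_2,I_3$ be the first three consecutive
sets of $n_1$ indices. If $W>n_1/2$, first decrease $k$ and $w$ to integers with
$n_1/4\le W=kw\le n_1/2$; the value of $M$ is left unchanged. Divide the torus into
$Z^D$ equal cubical cells, and write $x\sim x'$ if $x$ and $x'$ share a cell. Let
$\nu(x)=\#\{i\in I_2:X_i\sim x\}$, and let $\nu^-(x)$ be the same count without the
last index of $I_2$. Put
\[
\omega_1(x)=1\{\nu(x)=0\},\qquad \omega_2(x)=\frac{n_1}{\nu^-(x)+1}.
\]
Take $B=\lfloor n_1/(2W)\rfloor$ consecutive blocks of $2W$ indices from the start
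of $I_1$. Let $\mathcal I$ consist of the $BW^2$ pairs $(i,i')$ with $i$ in the first
half and $i'$ in the second half of the same block. Define
\[
\hat P=\frac1W\sum_{i=1}^W\omega_1(X_i)\delta_{X_i}
+\frac1{BW^2}\sum_{(i,i')\in\mathcal I}1\{X_i\sim X_{i'}\}\,\omega_2(X_i)\delta_{X_i},
\]
\[
\hat S=\frac1{n_1}\sum_{i\in I_3}\int K(x-Y_i)\,d\hat P(x).
\]
For every $r$, the $Y_i$ used here arrive after all the $X_i$ used.

\section{Finite sample bounds}\label{sec:bounds}

In both cases $\E\hat S=\sum_{j\le J}S_j$, as verified in Appendix \ref{app:var}.
The bias is therefore at most $\sum_{|z|>Z}|z|^{2s}|\tilde p(z)\tilde q(z)|$, and
Cauchy--Schwarz gives the following bound, just as in \cite{SDP}.

\begin{theorem}[Bias bound]\label{thm:bias}
For $p,q\in\mathcal P$, $\ |\E\hat S-\langle p,q\rangle_{H^s}|\le L^2Z^{2(s-t)}$.
\end{theorem}

Memory affects only the variance. Write
\[
V=\frac{Z^{4s+D}}{n^2}\Big(1+\frac{\min\{n,Z^D\}}{M}\Big),\qquad
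U=(rM)^{-1-4(t-s)/D}.
\]

\begin{theorem}[Variance bound]\label{thm:var}
For $p,q\in\mathcal P$, $\ \Var[\hat S]\le C\big(n^{-1}+Z^{4(s-t)}+V+U\big)$.
\end{theorem}

\begin{theorem}[Computational cost]\label{thm:cost}
There is $A_0$, depending only on $D$, and an estimator $\hat S'$ using at most $k$
passes, $w\log^{A_0}n$ bits and time $n\log^{A_0}n$ per pass, such that
$\E(\hat S'-\hat S)^2\le n^{-2}$ for all $p,q\in\mathcal P$.
\end{theorem}

These two theorems are proved in Appendices \ref{app:var} and \ref{app:cost}. To
choose the cutoff, put
\begin{equation}\label{eq:Z}
Z_0=n^{\frac2{4t+D}},\quad Z_1=(nM)^{\frac1{4t+D}},\quad
Z_2=(n^2M)^{\frac1{4t+2D}},\quad Z_*(M)=\min\{Z_0,\max\{Z_1,Z_2\}\}.
\end{equation}
Then $\phi_{n,r}(M)\asymp n^{-1}+Z_*(M)^{4(s-t)}+U$. Moreover $V\le2Z^{4(s-t)}$
whenever $Z\le Z_*(M)$. This gives the next statement.

\begin{corollary}[Mean squared error bound]\label{cor:mse}
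For $p,q\in\mathcal P$,
\[
\E\big(\hat S'-\langle p,q\rangle_{H^s}\big)^2\le C\Big(Z^{4(s-t)}+V+U+\frac1n\Big).
\]
If $Z$ is the largest power of two not exceeding $Z_*(M)$, the right side is at most
$C\phi_{n,r}(M)$.
\end{corollary}

For $M\ge n$ the first bound is \eqref{eq:old}. For smaller $M$, no estimator does
substantially better.

\begin{theorem}[Minimax rate]\label{thm:main}
Let $D\ge1$, $0\le s<t$ and $L>0$. There is $A$, depending only on $D$, such that for
all $n\ge n_0$, all $r$ dividing $n$, all $k\ge1$ and all $m\ge\log^An$,
\[
c\,\phi_{n,r}\big(km\log^6n\big)\ \le\ R(n,r,m,k)\ \le\
C\,\phi_{n,r}\big(km/\log^An\big).
\]
The upper bound is attained in time $n\log^An$ per pass. The same statements hold
for $\|p-q\|_{H^s}^2$, and, with $r=n$, for $\|p\|_{H^s}^2$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Take $A=A_0+5$. Let $w$ be the largest power of $2^D$ not exceeding
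$\min\{m/\log^{A_0}n,\,n^2\}$, and use $\min\{k,\lfloor n^2/w\rfloor\}$ passes. For
large $n$ this gives $M\ge\min\{km/\log^An,\,n\}\ge1$. Apply Corollary
\ref{cor:mse}, noting that $\phi_{n,r}$ is decreasing and that
$\phi_{n,r}(n)\le C\epsilon_n$. For norms and distances, the sample size and the
available memory change only by constant factors.
\end{proof}

The lower bound is proved in Appendix \ref{app:lower}.

\section{Asymptotic distributions}\label{sec:clt}

When $t\ge2s+D/4$, the series $f_q=\sum_{j\ge0}K_j*q$ converges in $L^2(p)$ by
\eqref{eq:vj} below. It is the fractional derivative of $q$ with Fourier multiplier
$|z|^{2s}$. Define $f_p$ in the same way.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Fix $p,q\in\mathcal P$. If $M\to\infty$ and $n(Z^{4(s-t)}+V+U)\to0$, then
\[
\sqrt n\big(\hat S'-\langle p,q\rangle_{H^s}\big)\ \Rightarrow\
\mathcal N\big(0,\ \Var[f_q(X_1)]+\Var[f_p(Y_1)]\big).
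\]
\end{theorem}

The proof is in Appendix \ref{app:clt}. The limit does not involve $M$, $k$ or $r$,
so compression has no first-order cost. If $r=n$ and $t\ge2s+D/2$, the hypotheses
hold with $M\asymp\log n$ and $Z^{4s+2D}\asymp n\sqrt{\log n}$. Neither choice
depends on $t$.

\section{Parameter selection and statistical/computational trade-off}\label{sec:trade}

{\bf Statistical perspective.} The smoothness enters only through $Z$. Suppose we
choose $Z$ so that $V\asymp1/n$, which does not require $t$. If
$\phi_{n,r}(M)=O(1/n)$, then $V=O(1/n)$ at $Z_*(M)$, so our cutoff is at least
$cZ_*(M)$. This choice therefore attains the parametric rate whenever the best
cutoff in Corollary \ref{cor:mse} does.

{\bf Computational perspective.} Solving $\phi_{n,r}(M)\asymp\epsilon_n$ shows that
the product $km$ necessary and sufficient for the unconstrained rate is, up to
logarithms,
\[
\max\Big\{n^{\theta},\ \frac1r\,\epsilon_n^{-\frac{D}{D+4(t-s)}}\Big\},\qquad
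\theta=\begin{cases}
1,& t\le D/4,\\[2pt]
\frac{2D}{4t+D},& D/4\le t\le 2s+D/4,\\[2pt]
\frac{4s+D-2t}{2(t-s)},& 2s+D/4\le t\le2s+D/2,\\[2pt]
0,& t\ge 2s+D/2.
\end{cases}
\]
In the first range, a one-pass estimator needs essentially as much memory as the
sample occupies. In the second, the number of coefficients stored in \cite{SDP} is
optimal for the rate $\epsilon_n$. In the last two ranges \eqref{eq:old} needs
$n^{D/(4(t-s))}$ coefficients, which is polynomially more than necessary. With
$r=n$, one pass and $\log^An$ bits, the MSE is $O(n^{-1}+n^{-4(t-s)/(2t+D)})$, and no
polylogarithmic budget improves this exponent.

\section{Connections to two-sample testing}\label{sec:test}

On an alphabet of size $d$, uniformity can be tested at distance $\delta$ with memory
$M$ from about $d/(M\delta^4)$ samples, or from about $d/(\sqrt M\delta^2)$ samples,
as long as memory is the binding constraint. The second bound has an analogue for
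two samples \cite{DGKR,CY}. Substituting $d=Z^D$ and $\delta=Z^{-t}$ gives the cutoffs
$Z_1$ and $Z_2$ of \eqref{eq:Z}. The multi-pass lower bound of \cite{LL} is of order
$d/(M\delta^2)$, which does not suffice for these exponents.

A test only has to tell zero from nonzero. An estimator must also measure the low
bands, which can be far larger than the target error. This is why it needs the
batch schedule $B_j$, and it is the source of the last term of \eqref{eq:phi}. For
fixed $r$ and $M$, that term persists however large the samples are.

\section{Conclusions and future work}

The rate \eqref{eq:phi} describes how the error in estimating Sobolev quantities
depends on sample size, memory, passes and order of arrival. Our upper and lower
bounds still differ by logarithmic factors in the memory. We have also not treated
adaptation to unknown $t$ in the range where the rate is slower than $1/n$.

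\appendix

\section{Proof of Variance Bound}\label{app:var}

\subsection{Moments of trigonometric polynomials}

Let $X,Y$ be independent. By the Hoeffding decomposition, the average of a kernel $H$
over all pairs formed from $b$ copies of $X$ and $b$ copies of $Y$ has variance at most
\begin{equation}\label{eq:hoef}
\frac1b\Big(\E\big|\E[H\mid X]\big|^2+\E\big|\E[H\mid Y]\big|^2\Big)+\frac{\E|H|^2}{b^2}.
\end{equation}

\begin{lemma}\label{lem:mom}
Let $\eta=\min\{t/D,1/4\}$ and $p,q\in\mathcal P$. If $\tilde f$ is supported in a
finite set $T$, then
\[
\E|f(X_1-Y_1)|^2\le C\|f\|_2^2,\qquad \int p|f|^2\le C|T|^{1/2-\eta}\|f\|_2^2 .
\]
\end{lemma}

\begin{proof}
The density of $X_1-Y_1$ is at most $\|p\|_2\|q\|_2$, which gives the first bound.
The second integral is a Hermitian form in $\tilde f$ with entries $\tilde p(z'-z)$,
$z,z'\in T$. Its norm is at most its largest absolute row sum. For any set $T'$ of
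$|T|$ lattice points, Cauchy--Schwarz and $\eta D\le t$ give
\[
\sum_{z\in T'}|\tilde p(z)|\le C\Big(\sum_{z\in T'}(1+|z|)^{-2\eta D}\Big)^{1/2}
\le C|T|^{1/2-\eta}.\qedhere
\]
\end{proof}

We have $\|K_j\|_2^2\le C2^{j(4s+D)}$ and $\|K_j*q\|_2^2\le C2^{j(4s-2t)}$. Hence
\begin{equation}\label{eq:vj}
\int p\,(K_j*q)^2+\int q\,(K_j*p)^2\le Cv_j,\qquad v_j:=2^{j(4s-2t+D/2-\eta D)} .
\end{equation}
Since $\eta>0$, a geometric sum and the arithmetic--geometric mean inequality give
\begin{equation}\label{eq:lin}
\frac1n\Big(\sum_{j\le J}\sqrt{v_j}\Big)^2\le C\,\frac{1+Z^{4s-2t+D/2}}n
\le C\Big(\frac1n+Z^{4(s-t)}+\frac{Z^{4s+D}}{n^2}\Big).
\end{equation}

\subsection{The dense case}

We show that $\E\hat S_j=S_j$ and that
\begin{equation}\label{eq:level}
\Var[\hat S_j]\le C\Big(\frac{v_j}n+\frac{2^{j(4s+D)}}{n^2}+\frac{\mathcal E}{\Lambda^2}\Big),
\qquad
\mathcal E:=\frac1{n\sqrt M}+Z^{4(s-t)}+\frac{Z^{\kappa}}{n^2M}+U .
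\end{equation}
Adding the standard deviations of the $J+1\le\Lambda$ bands and using \eqref{eq:lin}
then proves Theorem \ref{thm:var} in this case. Since $\beta2^{-j\kappa}\ge1$, we have
\begin{equation}\label{eq:B}
\frac{B_j2^{j\kappa}}{n^2W}\le\frac{2\beta}{n^2W}\le\frac{2\mathcal E}{\Lambda^2}.
\end{equation}

\paragraph{Tiled bands.}
Unbiasedness is immediate. If $G_j=1$, then \eqref{eq:hoef} and Lemma \ref{lem:mom}
give \eqref{eq:level}. Otherwise $G_j\le2d_j/W$. The batches are independent and
$|T_l|\le W$, so the same two results give
\[
\Var[\hat S_j]\le C\Big(\frac{G_j\sqrt W}{n}2^{j(4s-2t)}+\frac{G_j^2}{n^2}2^{j(4s+D)}\Big)
\le C\Big(\frac{2^{j(4s+D-2t)}}{n\sqrt W}+\frac{B_j2^{j\kappa}}{n^2W}\Big).
\]
The last term is covered by \eqref{eq:B}. The other term is at most
\[
\frac1{\Lambda^2}\Big(\frac1{n\sqrt M}+Z^{2(s-t)}\cdot\frac{Z^{2s+D}}{n\sqrt M}\Big)
\le\frac{\mathcal E}{\Lambda^2}.
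\]

\paragraph{Sketched bands.}
Given the data, $\langle\mathsf Su,\mathsf Sv\rangle$ has mean $\langle u,v\rangle$ and
variance
\[
\frac1w\sum_{g\ne g'}\big(u_g^2v_{g'}^2+u_gv_gu_{g'}v_{g'}\big)\le\frac2w|u|^2|v|^2 .
\]
By \eqref{eq:feature}, $\langle u,v\rangle$ is the average of $K_j(X_i-Y_{i'})$ over
the batch, so $\hat S_j$ is unbiased. Also
\[
\E|u|^2\le\sum_za_j(z)\Big(|\tilde p(z)|^2+\frac1b\Big)
\le C2^{2js}\Big(2^{-2jt}+\frac{2^{jD}}b\Big).
\]
The vector $v$ is independent of $u$ and obeys the same bound. We average over $k$
sketches and $B_j$ batches, and apply \eqref{eq:hoef} to $\langle u,v\rangle$. This yields
\[
\Var[\hat S_j]\le C\Big(\frac{v_j}n+\frac{B_j2^{j(4s+D)}}{n^2}
+\frac{B_j2^{j\kappa}}{n^2W}+\frac{2^{4j(s-t)}}{B_jW}\Big).
\]
Since $d_j>W$, the second term is at most a constant times the third, which is covered
by \eqref{eq:B}. For the fourth term there are two cases.
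\begin{itemize}
\item If $B_j=r$, then $d_j>rW$, and the term is at most
$C(rW)^{-1-4(t-s)/D}\le CU/\Lambda^2$.
\item If $B_j<r$, then $B_j\ge\beta2^{-j\kappa}$, and the term is at most
$2^{j(\kappa+4s-4t)}/(\beta W)$. This is largest at $j=0$ or at $j=J$, so it is at most
$\max\{n^{-1},Z^{4(s-t)}\}/W\le\mathcal E/\Lambda^2$.
\end{itemize}
This proves \eqref{eq:level}.

\subsection{The sparse case}

Let $\bar p(x)$ be the $p$-probability of the cell of $x$, and let
$\lambda(x)=n_1\bar p(x)$. Cells of probability zero can be ignored.

\begin{lemma}\label{lem:core}
For every bounded real $f$, $\ \E\int f\,d\hat P=\int fp$, and
\[
\Var\Big[\int f\,d\hat P\Big]\le C\int f^2p\,\Big(\frac1n+\frac1{W(1+\lambda)}\Big).
\]
\end{lemma}

\begin{proof}
At a fixed $x$, the count $\nu^-$ is binomial with parameters $n_1-1$ and $\bar p$. The
binomial theorem gives
\[
\E\omega_1=(1-\bar p)^{n_1},\qquad \E[\bar p\,\omega_2]=1-(1-\bar p)^{n_1},\qquad
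\E\prod_{l=1}^{a}\frac1{\nu^-+l}\le\lambda^{-a}\quad(a\ge1).
\]
For $y\ge0$, the number $(y+1)^{-2}$ is bounded by each of
\[
1,\qquad \frac2{(y+1)(y+2)},\qquad \frac1{(y+1)(y+2)}+\frac3{(y+1)(y+2)(y+3)}.
\]
Hence $\E(\bar p\,\omega_2)^2\le\min\{\lambda^2,\,2,\,1+3/\lambda\}$, and
\[
\Var[\omega_1]\le\E\omega_1\le e^{-\lambda}\le\frac1{1+\lambda},\qquad
\Var[\bar p\,\omega_2]\le1+\frac3\lambda-(1-e^{-\lambda})^2\le\frac5\lambda .
\]

Condition on $(X_i)_{i\in I_2}$, which fixes $\omega_1$ and $\omega_2$. The conditional
mean of $\int f\,d\hat P$ is $\sum_Qc_Q\,(\omega_1+\bar p\,\omega_2)(Q)$, where $Q$ runs
over cells and $c_Q=\int_Qfp$. Its expectation is $\int fp$.

Multinomial counts are negatively associated \cite{JP}, so decreasing functions of the
counts of two different cells have nonpositive covariance. Treat $\omega_1$ and
$\bar p\,\omega_2$ separately, and separate the cells by the sign of $c_Q$. The variance
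of the conditional mean is then at most $C\sum_Qc_Q^2/\lambda(Q)$. Since
$c_Q^2\le\bar p(Q)\int_Qf^2p$, this is at most $Cn^{-1}\int f^2p$.

The first sum in $\hat P$ has conditional variance at most $W^{-1}\int f^2p\,\omega_1$.
For the second sum, apply \eqref{eq:hoef} in each block to
$H(x,x')=f(x)\omega_2(x)1\{x\sim x'\}$. Both conditional expectations of $H$ have second
moment at most $\int f^2p\,(\bar p\,\omega_2)^2$, and
$\E H^2=n_1\int f^2p\,(\bar p\,\omega_2)^2/\lambda$. Since $BW\ge n_1/4$, the conditional
variance of the second sum is at most
\[
C\int f^2p\,(\bar p\,\omega_2)^2\Big(\frac1n+\frac1{W\lambda}\Big).
\]
Take expectations and use $\min\{\lambda,2/\lambda\}\le C/(1+\lambda)$.
\end{proof}

Apply the lemma, conditionally on the $Y_i$, to
$f=n_1^{-1}\sum_{i\in I_3}K(\cdot-Y_i)$. It shows that $\E\hat S=\sum_{j\le J}S_j$.
Pointwise, $\E f^2\le(K*q)^2+(K^2*q)/n_1$. Using $W\le n$, we obtain
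\[
\Var[\hat S]\le\frac Cn\int\big(q\,(K*p)^2+p\,(K*q)^2\big)
+\frac{C}{nW}\Big(\E K(X_1-Y_1)^2+\sum_Q\sup_Q\,(K*q)^2\Big).
\]
The first term is bounded by \eqref{eq:vj} and \eqref{eq:lin}. Lemma \ref{lem:mom} gives
$\E K(X_1-Y_1)^2\le CZ^{4s+D}$. The function $K*q$ has frequencies at most $2Z$. The
one-dimensional Sobolev inequality, applied in each coordinate of each cell, and
Parseval's identity give
\[
\sum_Q\sup_Q\,(K*q)^2\le CZ^D\sum_{\alpha\in\{0,1\}^D}Z^{-2|\alpha|}
\|\partial^\alpha(K*q)\|_2^2\le CZ^D\|K*q\|_2^2\le CZ^{4s+D}.
\]
Finally, $W\ge c\min\{M,n\}$, so $Z^{4s+D}/(nW)\le CV$. This completes the proof of
Theorem \ref{thm:var}.\qed

\section{Proof of Computational Cost}\label{app:cost}

Here ``polylog'' means at most $C\log^an$, where $a$ depends only on $D$. The estimator
is a sum of polynomially many products of boundedly many factors, each polynomially
bounded in $n$. It therefore suffices to keep cell labels and counts exactly, and to
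compute all other factors to accuracy $n^{-C}$ for a large $C$. This takes $O(\log n)$
bits per number and changes the output by at most $n^{-2}$.

\paragraph{Features.}
The function $|\xi|^s\chi(\xi)$ has compact support away from the origin. It belongs to
the Gevrey class of order two, meaning that its derivatives satisfy
$|\partial^\alpha|\le C^{|\alpha|+1}\alpha!^2$. Indeed, this class contains
$e^{-1/u}1\{u>0\}$ and is closed under products, reciprocals of nonvanishing functions
and composition with analytic maps. Its inverse Fourier transform $F$ therefore satisfies
$|F(x)|\le Ce^{-c\sqrt{|x|}}$; see \cite[Chapter 1]{Rod}. By Poisson summation,
\[
F_j(x)=2^{j(s+D)}\sum_{y\in\Z^D}F\big(2^j(x+y)\big).
\]
Choose $j_*$ with $2^{j_*}\asymp\log^3n$. For $j\le j_*$, we compute all of $\Phi_j(x)$
from its definition in polylog time. For $j>j_*$ and $x\in[-1/2,1/2]^D$, the last display,
used at $j$ and at $j_*$, gives
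\[
F_j(x)=2^{(j-j_*)(s+D)}F_{j_*}(2^{j-j_*}x)\,1\{\|2^{j-j_*}x\|_\infty\le1/2\}
+O\big(2^{j(s+D)}e^{-c\log^{3/2}n}\big).
\]
The error is smaller than any fixed power of $1/n$. So $\Phi_j(x)$ can be replaced by a
vector with polylog nonzero entries, computed in polylog time.

\paragraph{Sketching.}
Random polynomials of degree at most three over a field with $2^{O(\log n)}$ elements
provide $h$ and $\sigma$. We store the nonzero entries of $\mathsf Su$ and $\mathsf Sv$,
at most $w$ each, in search trees. An update takes polylog time. The cost of taking the
inner product and clearing the trees is charged to the updates that created the entries.

\paragraph{Tiling.}
Let $w'=\min\{w,d_j\}$. Given at most $w'$ points and a cube of $w'$ frequencies, the
nonuniform fast Fourier transform \cite{DR,GL} computes all $w'$ exponential sums to
accuracy $n^{-C}$ in time and memory $w'\cdot$polylog. We buffer each sample $w'$ points
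at a time and empty the buffers at the end of each batch. One pass takes time
$(n+G_jw')\cdot$polylog, and $G_jw'\le2d_j\le Cn$.

\paragraph{The sparse case.}
Divide the first half of each block into $k$ groups of $w$ indices. Pass $a$ handles the
terms of $\hat P$ whose index $i$ lies in an $a$th group. In each block, it stores the
cell labels and features of these $w$ points and counts their collisions with the second
half, using one counter per occupied cell. It then retains only the points with a
collision, together with the $w$ points from the first block. During $I_2$ it counts
$\nu$ and $\nu^-$ in the retained cells, and afterwards it forms the weighted sums of the
retained features. By \eqref{eq:feature}, each $Y_i$ with $i\in I_3$ then takes polylog
time.

The number $T$ of points retained for a collision in one pass is a sum, over blocks, of
independent variables in $[0,w]$. Its mean satisfies
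\[
\E T\le BwW\sum_Q\bar p(Q)^2\le wn\,Z^{-D}\|p\|_2^2\le Cw .
\]
Hence $\E e^{T/w}\le\exp((e-1)\E T/w)\le C$, and
$\Pr(T>w\log^2n)\le Ce^{-\log^2n}$. If this overflow occurs in any of the at most $n$
passes, we output zero. Since $|\hat S|\le n^C$, the contribution to
$\E(\hat S'-\hat S)^2$ is $o(n^{-2})$. This proves Theorem \ref{thm:cost}.\qed

\section{Proof of Lower Bound}\label{app:lower}

Information is measured in nats. In a \emph{protocol}, players with finite inputs and
private randomness write finitely many messages, in a fixed order, on a public board.
Given the inputs, the probability of a prefix of the transcript $\Pi$ is a product of
factors, each depending on one player's input. In particular, given the prefix and all
inputs, the law of the next message depends only on the prefix and the speaker's input.

\subsection{A communication inequality}

Let $\mu$ be a law on a finite set. Let $g$ satisfy $\mu(g)=0$, $|g|\le\gamma\le1/2$ and
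$\mu\{g\ne0\}\le\rho$. Consider the joint law
\begin{equation}\label{eq:pair}
\mu(a)\mu(b)\big(1+g(a)g(b)\big).
\end{equation}

\begin{lemma}\label{lem:sdpi}
Suppose Alice holds $\sA=(\sA_i)_{i\le d}$ and Bob holds $\sB=(\sB_i)_{i\le d}$, where the
pairs $(\sA_i,\sB_i)$ are independent with law \eqref{eq:pair}. Every protocol satisfies
\[
I(\sA;\sB)-I(\sA;\sB\mid\Pi)\le400\,\gamma^4\rho\ I(\Pi;\sA,\sB).
\]
\end{lemma}

\begin{proof}
{\bf One coordinate.} Let $E=\{g\ne0\}$. Fix a prefix $u$, and put
$x=\Pr(\sA\in E\mid u)$ and $y=\Pr(\sB\in E\mid u)$. By the product structure, there is a
probability vector $\zeta$ such that
\[
\Pr(\sB=b\mid \sA=a,u)=\zeta(b)\frac{1+g(a)g(b)}{1+g(a)\bar g}
=\zeta(b)\big(1+f(a)(g(b)-\bar g)\big).
\]
Here $\bar g=\zeta(g)$ and $f=g/(1+g\bar g)$, so $|f|\le\frac43\gamma1_E$. These conditional
probabilities lie between $\zeta(b)/2$ and $2\zeta(b)$, and hence $\zeta(E)\le2y$. Suppose
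this channel maps two laws $\alpha',\alpha''$ of $\sA$ to laws $\zeta',\zeta''$ of $\sB$.
Then $\zeta'\le4\zeta''$, and
\begin{equation}\label{eq:chan}
\KL(\zeta'\|\zeta'')\le\chi^2(\zeta'\|\zeta'')
\le4\gamma^2y\,\big(\alpha'(f)-\alpha''(f)\big)^2 .
\end{equation}
Let $\alpha''$ be the law of $\sA$ given $u$. Averaging \eqref{eq:chan} over point masses
$\alpha'$ gives
\begin{equation}\label{eq:left}
I(\sA;\sB\mid u)\le8\gamma^4xy .
\end{equation}

Suppose Alice writes the next message $O$. This leaves the channel unchanged, so it
multiplies $y$ by at most $4$. Take $\alpha'$ in \eqref{eq:chan} to be the law of $\sA$
given $(u,O)$, and use Pinsker's inequality. Since $O$ and $\sB$ are independent given
$(\sA,u)$, we get
\begin{equation}\label{eq:step}
I(\sA;\sB\mid u)-I(\sA;\sB\mid u,O)=I(O;\sB\mid u)\le15\gamma^4y\ I(O;\sA,\sB\mid u).
\end{equation}
The symmetric statements hold when Bob writes.

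Let $\Pi^*$ be the first prefix at which $z:=\max\{x,y\}>8\rho$, or all of $\Pi$ if there
is no such prefix. Summing \eqref{eq:step} up to this stopping time gives
\[
I(\sA;\sB)-I(\sA;\sB\mid\Pi^*)\le120\gamma^4\rho\ I(\Pi^*;\sA,\sB).
\]
At a stopped prefix $u$ with $z>8\rho$, the probability $x$ or $y$ of the player who did
not just speak is at most $32\rho$. So \eqref{eq:left} gives
$I(\sA;\sB\mid u)\le256\gamma^4\rho z$. By data processing, the divergence of the law of
$(\sA,\sB)$ given $u$ from its prior law is at least
\[
z\log(z/\rho)+(1-z)\log(1-z)\ge z(\log8-1)\ge z .
\]
At all other stopped prefixes, $\Pi^*=\Pi$. Therefore
\[
I(\sA;\sB\mid\Pi^*)-I(\sA;\sB\mid\Pi)\le256\gamma^4\rho\ I(\Pi^*;\sA,\sB).
\]
Adding the two bounds proves the case $d=1$.

{\bf Many coordinates.} We use the conditioning of Braverman and Rao \cite{BRao}. Write
\[
\Delta=I(\sA;\sB)-I(\sA;\sB\mid\Pi),\qquad
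\mathcal J=I(\Pi;\sA\mid\sB)+I(\Pi;\sB\mid\sA),
\]
so that $I(\Pi;\sA,\sB)=\Delta+\mathcal J$. Put $e_0=400\gamma^4\rho$. If $e_0\ge1$, the
claim is trivial. Otherwise it is equivalent to $(1-e_0)\Delta\le e_0\mathcal J$.

Let $O_i=(\sA_{<i},\sB_{>i})$. Then $(O_i,\Pi)$ is the transcript of a protocol on
$(\sA_i,\sB_i)$. In it, Alice draws and announces $O_i$ and privately draws $\sA_{>i}$
given $\sB_{>i}$, while Bob privately draws $\sB_{<i}$ given $\sA_{<i}$. The quantities
$\Delta_i,\mathcal J_i$ of this protocol satisfy $(1-e_0)\Delta_i\le e_0\mathcal J_i$.
The chain rule gives
\[
I(\sA;\sB\mid\Pi)=\sum_{i,l}I(\sA_i;\sB_l\mid\Pi,\sA_{<i},\sB_{>l})
\ge\sum_iI(\sA_i;\sB_i\mid\Pi,O_i),
\]
so $\Delta\le\sum_i\Delta_i$. Since $\sB_{<i}$ is independent of $\sA_i$ given
$(\sB_i,O_i)$, we have
$I(\Pi;\sA_i\mid\sB_i,O_i)\le I(\Pi;\sA_i\mid\sA_{<i},\sB)$. Summing this inequality and
its mirror image gives $\sum_i\mathcal J_i\le\mathcal J$, which completes the proof.
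\end{proof}

\begin{lemma}\label{lem:pairs}
Let $2h$ players form $h$ pairs, and let each player write at most $m'$ bits. Under
$\mathbb P$, the pairs have independent inputs distributed as in Lemma \ref{lem:sdpi}.
Under $\mathbb Q$, all inputs are independent with law $\mu^{\otimes d}$. Then
$\KL(\mathbb P_\Pi\|\mathbb Q_\Pi)\le800\,hm'\gamma^4\rho$.
\end{lemma}

\begin{proof}
The divergence between the input laws is $\sum_{\rm pairs}I(\sA;\sB)$. Given $\Pi$, the
inputs are independent across pairs under $\mathbb P$ and across players under
$\mathbb Q$. The conditional divergence is thus at least
$\sum_{\rm pairs}I(\sA;\sB\mid\Pi)$. By the chain rule,
\[
\KL(\mathbb P_\Pi\|\mathbb Q_\Pi)\le\sum_{\rm pairs}\big(I(\sA;\sB)-I(\sA;\sB\mid\Pi)\big).
\]
Lemma \ref{lem:sdpi} applies to each pair, because Alice can simulate all the other pairs
privately. Given the past, messages from other pairs are independent of $(\sA,\sB)$.
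Hence $I(\Pi;\sA,\sB)\le2m'$.
\end{proof}

\subsection{The hard densities}

Fix a smooth nonzero $\varphi$ supported in $(0,1)^D$, with $\int\varphi=0$ and
$|\varphi|\le1$. For an integer $N\ge1$, let $d=N^D$ and
$\varphi_i(x)=\varphi(Nx-i)$ for $i\in\{0,\dots,N-1\}^D$. For each fixed $u\ge0$, uniformly
in $N$ and $y\in\R^d$,
\begin{equation}\label{eq:gram}
\Big\|\sum_iy_i\varphi_i\Big\|_{H^u}^2\asymp N^{2u}|y|^2/d .
\end{equation}
Indeed, for integer $u$ the ratio of the two sides is a positive constant, since the
supports are disjoint. The logarithm of the ratio is convex in $u$, so its values at the
integers bound it from above and from below at every $u$.

Put $\delta=c_1N^{-t}$ and $p_\theta=1+\delta\sum_i\theta_i\varphi_i$ for
$\theta\in\{\pm1\}^d$. For small $c_1\le1/2$, \eqref{eq:gram} shows that
$p_\theta\in\mathcal P$ and $\|p_\theta\|_{H^s}^2\ge cN^{2(s-t)}$.

\begin{lemma}\label{lem:hybrid}
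There is an absolute constant $c_0>0$ with the following property. Let $\lambda=4n/d$, and
suppose that
\[
d\le n^3,\qquad m\ge\log n,\qquad \delta\log n\le c_0,\qquad
km\,\delta^4\lambda(1+\lambda)\log^6n\le c_0 .
\]
Then, for large $n$, the output laws of any $(m,k)$-estimator under $p=q=1$, and under
$p=q=p_\theta$ with $\theta$ uniform, are within total variation $1/4$.
\end{lemma}

\begin{proof}
A point from $p_\theta$ can be drawn in three steps. Choose $i$ uniformly, choose a sign
$\xi$ with mean $\delta\theta_i$, and draw from the density $d\,(1+\xi\varphi_i)$ on the
$i$th cube of side $1/N$.

{\bf Hybrids.} Let points arrive at the times of a Poisson process of rate $4n$ on $[0,1)$,
and run the estimator on the first $2n$ of them. If there are fewer, which has probability
at most $e^{-n/2}$, record a failure. In experiment $\mathsf H_\ell$, each of the $2^\ell$
dyadic time intervals of length $2^{-\ell}$ uses its own independent uniform $\theta$.
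Apart from failures, $\mathsf H_0$ is the mixture in the statement. Let
$\ell_*=\lceil3\log_2n\rceil$. Except with probability $8/n$, no interval of
$\mathsf H_{\ell_*}$ contains two points, and then the points are independent and uniform.
It remains to compare $\mathsf H_{\ell-1}$ with $\mathsf H_\ell$ for $1\le\ell\le\ell_*$.

{\bf Players.} Assign a player to each interval of length $2^{-\ell}$, pair the siblings,
and put $\lambda_\ell=\lambda2^{-\ell}$. A player's input lists, for each $i$, the sum
$\sA_i$ of the signs $\xi$ of its points in cube $i$. Given $\theta$, these sums are
independent differences of Poisson variables with means
$\lambda_\ell(1\pm\delta\theta_i)/2$. The likelihood of the player's labelled points depends
on $\theta$ only through $\exp(\sum_i\theta_i\sA_i\operatorname{artanh}\delta)$. The player
can therefore generate its ordered points privately from its input.

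The players simulate the $k$ passes, each writing the state at the end of its interval. In
the first pass they also write the number of points so far, capped at $2n$. Each player
writes at most $Ckm$ bits.

{\bf Input laws.} Given $\theta_i$, the law of $\sA_i$ is $\mu(a)(1+\theta_ig(a))$, where
$\mu$ is symmetric and $g(a)=\tanh(a\operatorname{artanh}\delta)$. Its mean has modulus
$\lambda_\ell\delta\le\sqrt{\lambda_\ell}$. By the Poisson tail bound, for an absolute
constant $C_0$,
\[
|\sA_i|\le a_0:=C_0\sqrt{1+\lambda_\ell}\,\log n
\]
except with probability $n^{-8}$. Condition on this event for all players and all $i$. This
changes each of the two experiments by at most $2^\ell dn^{-8}\le2n^{-2}$ in total
variation.

Each such event has the same probability for both values of $\theta_i$. The conditioning
therefore only replaces $\mu$ by its normalized restriction to $[-a_0,a_0]$. The conditioned
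experiments are the laws $\mathbb P$ and $\mathbb Q$ of Lemma \ref{lem:pairs}, with
$\gamma=2\delta a_0$ and $\rho=\min\{1,\lambda_\ell\}$. The hypotheses give
$\gamma^2\le4C_0^2(c_0^2+\sqrt{c_0})$, which is at most $1/4$ for small $c_0$.

{\bf Conclusion.} Since $\rho(1+\lambda_\ell)\le2\lambda_\ell$, the divergence between the
two transcripts is at most
\[
C2^\ell km\,\delta^4\lambda_\ell(1+\lambda_\ell)\log^4n
\le Ckm\,\delta^4\lambda(1+\lambda)\log^4n\le\frac{Cc_0}{\log^2n},
\]
with $C$ absolute. Apply Pinsker's inequality and sum over $\ell\le\ell_*$. The total
variation in the statement is at most $C\sqrt{c_0}+o(1)$.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm:main}}

We use Le Cam's method in the following form. Suppose that two priors give output laws
within total variation $1/4$. Suppose also that the estimand is at most $a$ with
probability at least $7/8$ under one prior, and at least $a+\Delta$ with probability at
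least $7/8$ under the other. Thresholding the output at $a+\Delta/2$ shows that the maximal
MSE is at least $\Delta^2/16$.

\paragraph{The term $1/n$.}
Take $p=q=1+a\cos(2\pi x_1)$, for which the estimand is $a^2/2$. Compare $a=a_1$ with
$a=a_1(1+n^{-1/2})$, where $a_1=\min\{L,1\}/8$. The divergence between the full samples is
at most $2a_1^2$, and the estimands differ by at least $a_1^2n^{-1/2}$. Hence $R\ge c/n$.

\paragraph{The term $Z_*^{4(s-t)}$.}
Evaluate \eqref{eq:Z} at $M=km\log^6n$, and take $N=\lceil Z_*\rceil$. Compare $p=q=1$ with
$p=q=p_\theta$, where $\theta$ is uniform.

If $Z_*=Z_0$, the $\chi^2$ divergence between the full samples satisfies
\[
1+\chi^2=\E_{\theta,\theta'}\big(1+\delta^2\|\varphi\|_2^2\langle\theta,\theta'\rangle/d\big)^{2n}
\le e^{2n^2\delta^4/d}\le e^{2c_1^4},
\]
where $\theta'$ is an independent copy of $\theta$.

Otherwise $\max\{Z_1,Z_2\}\le N\le2Z_0$. Then $d\le2^Dn^2$ and
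$M\delta^4\lambda(1+\lambda)\le20c_1^4$. Also $\delta\log n\to0$, because
$N\ge n^{1/(2t+D)}$. So Lemma \ref{lem:hybrid} applies for small $c_1$.

In both cases $R\ge cZ_*^{4(s-t)}$.

\paragraph{The term $(rkm)^{-1-4(t-s)/D}$.}
This is a Gap-Hamming argument, in the form used in \cite{HLPS}. Take
$N=\lceil(C_2rkm)^{1/D}\rceil$, $p=p_\theta$ and $q=p_{\theta'}$. The pairs
$(\theta_i,\theta_i')$ are independent, and each consists of two uniform signs with
correlation $\varrho$. We compare $\varrho=0$ with $\varrho=C_1/\sqrt d$. We choose $C_1$
first and $C_2$ afterwards, so large that $\varrho\le1/4$.

The estimand is $\theta^\top\Sigma\theta'$, where
$\Sigma_{il}=\delta^2\langle\varphi_i,\varphi_l\rangle_{H^s}$. By \eqref{eq:gram}, all
eigenvalues of $\Sigma$ are of order $N^{2(s-t)}/d$. The estimand has mean
$\varrho\operatorname{tr}\Sigma$. Products $\theta_i\theta_l'$ with different index sets
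$\{i,l\}$ are uncorrelated, so its variance is at most
$2\|\Sigma\|_F^2\le CN^{4(s-t)}/d$. For large $C_1$, Chebyshev's inequality gives the
required separation, with $\Delta\ge cN^{2(s-t)}/\sqrt d$.

Give $\theta$ to Alice and $\theta'$ to Bob. They draw their samples privately and simulate
the estimator, each writing $rk$ states. Apply Lemma \ref{lem:pairs} with one pair,
$g(a)=\sqrt\varrho\,a$ and $\rho=1$. The divergence between the transcripts is at most
$800\,rkm\varrho^2\le800C_1^2/C_2$, which is small for large $C_2$. Hence
\[
R\ge cN^{4(s-t)}/d\ge c\,(rkm)^{-1-4(t-s)/D}.
\]
The three bounds together prove the theorem for inner products.

\paragraph{Norms and distances.}
An estimator of the norm is an estimator that ignores the $Y_i$. The first two arguments
therefore apply to it, and for $r=n$ the last term of \eqref{eq:phi} is at most $1/n$.

For distances, use $q=1$ in the first two arguments. Conditionally on the $Y_i$, the
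estimator is an $(m,k)$-estimator that reads only the $X_i$, so the same total variation
bounds hold. In the third argument, the estimand becomes
$(\theta-\theta')^\top\Sigma(\theta-\theta')$. It has mean
$2(1-\varrho)\operatorname{tr}\Sigma$ and variance at most $32\|\Sigma\|_F^2$, and the rest
of the argument is unchanged.\qed

\section{Proof of Asymptotic Distribution}\label{app:clt}

The hypotheses give $Z^{4s+D}=o(n)$ and $n=o(Z^{4(t-s)})$. So we are in the dense case,
$t>2s+D/4$, and $\sum_j\sqrt{v_j}<\infty$. By Theorems \ref{thm:bias} and \ref{thm:cost},
it suffices to consider $\sqrt n\sum_{j\le J}(\hat S_j-S_j)$.

Fix $j_0$. Since $W\to\infty$, every band $j\le j_0$ is eventually tiled with $G_j=1$. The
sum over these bands is then a two-sample U-statistic on all the data, with a fixed bounded
kernel. By the Hoeffding decomposition and the central limit theorem,
$\sqrt n\sum_{j\le j_0}(\hat S_j-S_j)$ converges to a centered normal law with variance
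\[
\Var\Big[\sum_{j\le j_0}(K_j*q)(X_1)\Big]+\Var\Big[\sum_{j\le j_0}(K_j*p)(Y_1)\Big].
\]
By \eqref{eq:vj}, this tends to the stated variance as $j_0\to\infty$.

The hypotheses also give $n\mathcal E\to0$. By \eqref{eq:level},
\[
\limsup_{n\to\infty}\ n\,\Var\Big[\sum_{j_0<j\le J}\hat S_j\Big]
\le C\Big(\sum_{j>j_0}\sqrt{v_j}\Big)^2,
\]
which tends to zero as $j_0\to\infty$. Theorem \ref{thm:clt} follows.\qed

\end{document}
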